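# Can Flow Matching Overshoot with the Exact Velocity? Sharp Bounds on Excess Spectral Power for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Gaussian target, Euler sampling with the exact flow-matching velocity loses power at every frequency. This fact has been used to attribute excess high-frequency power in trained models to error in the learned velocity. We ask how much excess power discretization can create on its own, and we answer for all log-concave targets. In dimension $d$ with $N\lesssim\sqrt d$ steps, the worst-case ratio of generated to target power is $d^2/N^4$ on the best time grid, up to a power of $\log N$. On the uniform grid it is $\Theta(d^2)$ for every $N\ge2$. The effect occurs for stationary fields with an exact power-law spectrum. For $P(k)=|k|^{-2}$, we construct one such field whose peak radially averaged ratio is at least of order $N$, up to a resolution limit. The upper bounds need no smoothness. They follow from a relative-entropy estimate of order $d/N^2$, up to logarithms, that remains valid when $N\ll\sqrt d$.

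## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023) generates a sample by integrating an ODE in a small number of steps. Anonymous (2026) studies the resulting error one frequency at a time. For Gaussian targets, that paper finds a *spectral ceiling* above which Euler sampling attenuates power. In trained models it also reports an *overshoot drift*: at large step counts, high-frequency power exceeds the reference. A Gaussian control with the exact velocity never overshoots, and this is the main evidence offered that the learned field is responsible.

The control has a special feature: its Fourier modes are independent. This leaves a question. *When modes are dependent, can the exact velocity overshoot, and by how much?* We study log-concave targets, which contain the Gaussians and exclude the known artifacts caused by separated clusters (Zhao et al., 2026).

**Key insight.** Euler steps slightly shrink the modes near the ceiling. If there are many such modes, their joint deficit is a very unlikely event under the true marginal, and the exact denoiser treats it as evidence. When weak coarse content is associated with strong fine content in the data, the denoiser responds by adding fine content. A deficit of relative entropy $K$ can push a log-concave coordinate about $K$ standard deviations out, which multiplies its power by $K^2$. On the best grid, $K\approx d/N^2$.

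**Summary of findings.**

1. **Worst-case overshoot.** It is $\widetilde\Theta(d^2/N^4)$ on the best grid for $N\lesssim\sqrt d$, and $\Theta(d^2)$ on the uniform grid (Theorem 1).
2. **A bound for every grid.** An explicit entropy budget controls the power in every direction and every band (Theorems 2 and 3).
3. **Drift without learning error.** A single stationary power-law field has overshoot that grows polynomially with $N$ (Theorem 4).

## 2 Background

### 2.1 Flow Matching and the Euler Sampler

Let $X\in\mathbb R^d$ be centered, with a log-concave density and covariance $\Sigma$. Let $Z\sim\mathcal N(0,I)$ be independent of $X$. The interpolant $x_t=(1-t)Z+tX$ has exact velocity $(\mathbb E[X\mid x_t=x]-x)/(1-t)$.

Fix a grid $0=t_0<\dots<t_N=1$ with $N\ge2$, and change variables to $u=t/(1-t)$ and $w=x/(1-t)$. Write $p_u$ for the density of $uX+Z$, and set $D_u(w)=\mathbb E[X\mid uX+Z=w]$. The Euler sampler, which is also deterministic DDIM, becomes

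$$w_0=Z,\qquad w_{j+1}=w_j+(u_{j+1}-u_j)D_{u_j}(w_j)\quad(j\le N-2),\qquad \hat X=D_{u_{N-1}}(w_{N-1}).\tag{1}$$

Since $D_0=0$, we have $w_1=Z$.

### 2.2 Time Grids

The last noise level is $\sigma=1/u_{N-1}$. The relative step sizes are $h_j=u_{j+1}/u_j-1$ for $1\le j\le N-2$. Put

$$\eta=\max_jh_j+\sum_jh_j^2,\qquad \varepsilon=\eta\log^2(e+1/\eta),$$

with $\eta=\varepsilon=0$ if $N=2$. Throughout, $c$ and $C$ denote positive universal constants.

The *uniform grid* is $t_j=j/N$. It has $h_j=N/(j(N-1-j))$, so $\varepsilon\le C$.

The *geometric grid*, defined for $N\ge3$, has equal $h_j$ with $u_1=1/N$ and $u_{N-1}=N$. It has $h_j\le C\log N/N$, so $\varepsilon\le C\log^4N/N$.

### 2.3 Spectral Ratio

For a unit vector $v$, define

$$P(v)=\mathbb E\langle X,v\rangle^2,\qquad R(v,N)=\mathbb E\langle\hat X,v\rangle^2/P(v).$$

Fourier modes $v$ give the usual power spectral ratio. The *worst-case overshoot* $\Omega$ of a grid is the supremum of $R(v,N)$ over all $v$ and all centered log-concave targets with $\operatorname{tr}\Sigma\le d$.

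## 3 Overshoot from Discretization Alone

### 3.1 The Gaussian Control

For a Gaussian coordinate of variance $Q$, the denoiser is $D_u(w)=uQw/(1+u^2Q)$. Set $\theta_j=\arctan(u_j\sqrt Q)$. Then (1) gives

$$w_{N-1}=g(Q)\sqrt{1+Q/\sigma^2}\;Z,\qquad g(Q)=\prod_{j=0}^{N-2}\cos(\theta_{j+1}-\theta_j).\tag{2}$$

Hence $R=g(Q)^2\,Q/(Q+\sigma^2)<1$ on every grid. This calculation is known (see, e.g., Zhang, 2026).

### 3.2 The Worst Case

**Theorem 1 (Worst-Case Overshoot).**

*(a) If $d\ge CN^2$, every grid with $t_{N-1}\ge1/2$ has $\Omega\ge c\,d^2/N^4$.*

*(b) For all $d$ and $N\ge3$, the geometric grid has*

$$\Omega\le1+C\left(\frac{\sqrt d\,\log^4N}{N}+\frac{d^2\log^{16}N}{N^4}\right).$$

*(c) For all $d\ge C$ and $N\ge2$, the uniform grid has $c\,d^2\le\Omega\le C\,d^2$.*

The lower bounds are proved in Appendix A and the upper bounds in Appendices B and C. The lower bounds use symmetric targets, so the output is centered and the excess is variance.

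**Interpretation.** Up to logarithms, $\sqrt d$ steps are necessary and sufficient to keep the overshoot bounded on all log-concave targets. The uniform grid never achieves this, because its last steps stay coarse relative to the remaining noise. The target in (c) depends on $N$. Section 4 gives one target that works over a range of $N$.

### 3.3 The Entropy Budget

**Theorem 2 (Entropy Stability).** *Let $q_1$ be a probability density with $q_1/p_{u_1}$ bounded. Run (1) from $w_1\sim q_1$, and let $q_{N-1}$ be the law of $w_{N-1}$. On every grid,*

$$\mathrm{KL}(q_{N-1}\,\|\,p_{u_{N-1}})\le2\,\mathrm{KL}(q_1\,\|\,p_{u_1})+C\,d\,\varepsilon^2.$$

No relation between the step sizes and $d$ is assumed. This matters because large overshoot occurs when $d\varepsilon^2\gg1$, where the two laws can be nearly singular. The freedom to choose $q_1$ lets us condition on rare outputs, which gives the following bounds.

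**Theorem 3 (Spectral Envelope).** *Let $K=u_1^2\operatorname{tr}\Sigma+d\varepsilon^2$. For every unit vector $v$,*

$$\frac{P(v)}{P(v)+\sigma^2}-C\sqrt K\;\le\;R(v,N)\;\le\;1+C\big(\sqrt K+K^2\big).\tag{3}$$

*If $\langle X,v_1\rangle,\dots,\langle X,v_n\rangle$ are uncorrelated, then*

$$\frac1n\sum_{i=1}^nR(v_i,N)\le C\big(1+K^2/n\big).\tag{4}$$

The term $K^2/n$ is sharp in the same sense as Theorem 1. The targets of Appendix A have diagonal covariance, and a band containing the overshooting coordinate attains this term.

## 4 Overshoot on Power-Law Spectra

### 4.1 An Exact-Velocity Drift

Consider real fields on a square discrete torus with $d$ pixels. Ring $r$ consists of the frequencies $k$ whose length rounds to $r$. Let $R(r,N)$ be the generated power in that ring divided by the target power in it.

**Theorem 4 (Overshoot Drift).** *Fix $\beta>0$ and set $\alpha=\frac{2\beta+8}{\beta(\beta+2)}$. On each torus there is a centered, stationary, log-concave field with spectrum exactly $P(k)=|k|^{-\beta}$ for $k\ne0$, which has the following property. For every $N$ with $C_\beta\le N\le c_\beta\,d^{1/(2\alpha)}$, uniform Euler sampling with the exact velocity satisfies*

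$$R(r_N,N)\ge c_\beta\,N^{4/(\beta+2)}$$

*on a ring of radius $r_N\asymp_\beta N^\alpha$.*

**Interpretation.** Since $\alpha>2/\beta$, this ring lies above the Gaussian ceiling $N^{2/\beta}$. By (2), the Gaussian field with the same spectrum has $R(r_N,N)\le C_\beta N^{-4/(\beta+2)}$. At $\beta=2$, one field therefore loses a factor of at least order $N$ on the ring, and the other gains such a factor. Their covariances are identical.

### 4.2 What Limits the Overshoot?

**Independence.** If the target is a product over orthogonal blocks, (1) acts on each block separately. Theorem 3 then applies with the dimension and trace of one block. On the geometric grid and at bounded power per mode, large overshoot thus requires dependence among at least $N^2$ modes, up to logarithms.

**Band averaging.** Suppose $\operatorname{tr}\Sigma\le d$, and consider a band containing a fixed fraction of the modes of a stationary field. By (4), its mean ratio is bounded after $\widetilde O(d^{1/4})$ geometric steps. Individual modes may need $\sqrt d$ steps.

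## 5 Practical Guidelines

1. **Use controls with dependent modes.** A Gaussian control cannot overshoot, so it does not test whether discretization causes overshoot on other data.
2. **Measure steps in log noise.** Refining the uniform grid lowers $\sigma$ but leaves the final relative steps of constant size.
3. **Inspect individual rings.** A band average can hide a large excess in a few modes.

## 6 Related Work

**Gaussian analyses.** Our starting point is Anonymous (2026). Pierret & Galerne (2024), Benita et al. (2025) and Hurault et al. (2026) also describe sampler error through the covariance spectrum of a Gaussian. Theorem 4 shows that, beyond Gaussians, the spectrum does not determine even the sign of the error.

**Density ratios.** The closest earlier result is Theorem 3 of Zhao et al. (2026), a pointwise density-ratio bound for one Euler step on an arbitrary target. We use its log-concave case as (7) below. Combined with log-concave tail bounds, it gives $R=\widetilde O(1+d^2/N^2)$ on the geometric grid, which requires about $d$ steps to bound the overshoot. Theorem 2 gives the correct exponent and the threshold $\sqrt d$.

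**Convergence bounds.** Li et al. (2024) prove total variation error $\widetilde O(d/N)$ for a deterministic sampler on general bounded targets. Guarantees of order $\sqrt d$ in total variation or relative entropy are known for samplers that inject noise (Chen et al., 2023; Wang & Zhang, 2026). Kremling et al. (2025), Stéphanovitch (2026) and Vardanyan & Dalalyan (2026) give Wasserstein bounds under weak log-concavity or related conditions. Those control absolute error, whereas $R$ measures error relative to the power of a possibly very weak mode.

**Techniques.** We use stochastic localization (Eldan, 2013), which Benton et al. (2024) applied to diffusion sampling. Higher derivatives along the Gaussian channel were studied by Guo et al. (2011) and Ledoux (2016). Cumulant dynamics and Appell polynomials appear in recent work on the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026), though we do not use its resolution. Bounding a graph sum by an ordered product of operators follows Mingo & Speicher (2012). Deriving tail bounds from an entropy inequality by conditioning follows Marton (1986).

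## 7 Conclusion

With the exact velocity, Euler sampling can turn a small loss of power in many modes into a large gain in others. For log-concave targets and $N\lesssim\sqrt d$, the worst gain on the best grid is $d^2/N^4$, up to logarithms. Overshoot alone therefore does not certify error in a learned field.

Our examples have large constants, and we do not claim that they explain the measurements on trained models. The corresponding law for the midpoint solver remains open.

## AI Use Statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been independently checked.

## A Proof of the Lower Bounds

### A.1 Setup

Say that a grid has *deficit* $\delta\in(0,1)$ if $g(Q)^2\le1-\delta$ for all $Q\in[\sigma^2,16\sigma^2]$.

Every grid has deficit $1/(2N)$. Indeed, the $N-1$ angle increments in (2) sum to at least $\pi/4$. The inequality $\cos^2y\le e^{-y^2}$ on $[0,\pi/2]$ and Cauchy–Schwarz give

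$$g(Q)^2\le e^{-\pi^2/(16(N-1))}\le1-\frac1{2N}.$$

The uniform grid has deficit $1/25$. There $u_{N-2}\le u_{N-1}/2$. With $y=\sqrt Q/\sigma\in[1,4]$, the last increment has tangent at least $y/(2+y^2)\ge2/9$. Its squared sine is therefore at least $4/85$.

**Proposition 5.** *Let $\delta\in(0,1)$, let $m,n\ge1$ be integers with $m\delta^2\ge32$, and let $P_1,\dots,P_m,S_1,\dots,S_n>0$. There is a log-concave vector $(A,B_1,\dots,B_n)\in\mathbb R^m\times(\mathbb R^2)^n$ with the following properties.*

*(i) $A_i$ has variance $P_i$, and each coordinate of $B_l$ has variance $S_l$. The law is invariant under a sign change of any $A_i$, a rotation of any $B_l$, and a rotation of any pair $A_i,A_{i'}$ with $P_i=P_{i'}$.*

*(ii) Suppose a grid has deficit $\delta$ and, for all $i$ and $l$,*

$$\sigma^2\le P_i\le8\sigma^2,\qquad S_l\ge\frac{C_1n^2\sigma^2}{(m\delta^2)^2},\qquad C_1=12\cdot512^2.\tag{5}$$

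*Then each coordinate of each output block $\hat B_l$ has second moment at least $c\sigma^2$.*

### A.2 Step 1: The Target

Put $\lambda=m\delta/32$. Introduce a hidden variable $\tau\in(0,1/2)$, and give $(A,B,\tau)$ the density proportional to

$$\exp\Big(-\sum_{i=1}^m\frac{A_i^2}{2Q_i(1-\tau)}+\Big(\frac m2-\lambda\Big)\tau\Big)\prod_{l=1}^n\mathbf 1\{|B_l|\le b_l\tau\}.$$

The function $a^2/(1-\tau)$ is jointly convex and the constraints are convex, so this density is log-concave. By Prékopa's theorem, so is the marginal law of $(A,B)$.

Given $\tau$, all the $A_i$ and $B_l$ are independent. Each $A_i$ is $\mathcal N(0,Q_i(1-\tau))$, and each $B_l$ is uniform on the disc of radius $b_l\tau$. The density of $\tau$ is proportional to

$$\tau^{2n}e^{-\lambda\tau}\,\big[(1-\tau)e^\tau\big]^{m/2}\,\mathbf 1\{\tau<1/2\}.$$

It does not depend on $Q_i$ or $b_l$. It is a Gamma density times a nonincreasing function, so

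$$\mathbb E\tau^2\le(2n+1)(2n+2)/\lambda^2\le12n^2/\lambda^2.$$

Choosing $Q_i=P_i/(1-\mathbb E\tau)$ and $b_l^2=4S_l/\mathbb E\tau^2$ proves (i).

Now assume (5). Dividing the target by $\sigma$ and multiplying every $u_j$ by $\sigma$ leaves the iterates unchanged, so take $\sigma=1$. Let $\tau_0=\delta/16$. Since $\lambda\tau_0=m\delta^2/512$, we have

$$1\le Q_i\le16,\qquad b_l\tau_0/2\ge1.$$

### A.3 Step 2: Comparison with the Gaussian Sampler

Write $w^{A_i}$ and $w^{B_l}$ for the components of $w$. Condition on $\tau$ and then average over its posterior. This shows that the $A_i$ component of $D_u(w)$ is $w^{A_i}$ times a number in $[0,\,uQ_i/(1+u^2Q_i)]$. Likewise, the $B_l$ component is a nonnegative multiple of $w^{B_l}$. By induction and (2), the last iterate $w=w_{N-1}$ satisfies

$$(w^{A_i})^2\le(1-\delta)(1+Q_i)(Z^{A_i})^2,\qquad|w^{B_l}|\ge|Z^{B_l}|.\tag{6}$$

Let $c_i=Q_i/(1+Q_i)\in[1/2,1)$. Let $\mathcal E$ be the event $\sum_ic_i(Z^{A_i})^2\le(1+\delta/2)\sum_ic_i$. Chebyshev's inequality gives $\Pr(\mathcal E)\ge1-16/(m\delta^2)\ge1/2$.

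### A.4 Step 3: The Last Denoising Step

Set $v_i(\tau)=1+Q_i(1-\tau)=(1+Q_i)(1-c_i\tau)$. The posterior density of $\tau$ at $w$ is proportional to

$$e^{-\lambda\tau}\big[(1-\tau)e^\tau\big]^{m/2}\;\cdot\;\prod_iv_i^{-1/2}e^{-(w^{A_i})^2/(2v_i)}\;\cdot\;\prod_l\int_{|z|\le b_l\tau}e^{-|w^{B_l}-z|^2/2}\,dz.$$

Work on $\mathcal E$, with $\tau\le\tau_0$. The first factor has logarithmic derivative at least $-\lambda-m\tau\ge-3m\delta/32$. By (6), the second has logarithmic derivative at least

$$\frac12\sum_ic_i\left(1-\frac{(1-\delta)(Z^{A_i})^2}{(1-\tau)^2}\right)\ge\frac m4\left(1-\frac{1-\delta/2}{1-\delta/8}\right)\ge\frac{3m\delta}{32}.$$

The third factor is increasing. The posterior density is therefore nondecreasing on $(0,\tau_0)$, and $\tau\ge\tau_0/2$ has posterior probability at least $1/2$.

Suppose also that $|Z^{B_l}|\ge1$. This event is independent of $\mathcal E$ and has probability $e^{-1/2}$. Given $\tau\ge\tau_0/2$, the disc has radius at least $1$. On that disc, the posterior density of $\rho=|B_l|$ is proportional to

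$$\rho\,e^{-\rho^2/2}\int_0^{2\pi}e^{\rho|w^{B_l}|\cos\omega}\,d\omega.$$

This is increasing on $[0,1]$, so $\rho\ge1/2$ with probability at least $1/2$.

Given $\rho$, consider the mean cosine of the angle between $B_l$ and $w^{B_l}$. It is a strictly increasing function of $\rho|w^{B_l}|$ that vanishes at $0$. Let $c_2>0$ be its value at $1/2$. All values of $(\tau,\rho)$ contribute nonnegatively along $w^{B_l}$, so $|\hat B_l|\ge c_2/8$.

Thus $\mathbb E|\hat B_l|^2\ge c$. Rotation invariance divides this equally between the two coordinates, which proves Proposition 5. ∎

### A.5 Step 4: The Lower Bounds in Theorem 1

Take $m=d-2$, $n=1$, $P_i=\sigma^2$ and $S_1=C_1\sigma^2/(m\delta^2)^2$. If $d\delta^2\ge C$, then $S_1\le\sigma^2$. Since $t_{N-1}\ge1/2$ means $\sigma\le1$, we have $\operatorname{tr}\Sigma\le d$. Proposition 5 gives $\Omega\ge c\,d^2\delta^4$. Use $\delta=1/(2N)$ for (a) and $\delta=1/25$ for (c). ∎

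### A.6 Step 5: Proof of Theorem 4

Use the real orthonormal Fourier basis. Each pair of distinct frequencies $\pm k$ gives two coordinates, which translations rotate. Fix $\delta=1/25$. For $s=2^{-j}$, form one block as follows.

- The $A$ coordinates are those in even rings with $s^2\le P(k)<2s^2$. For large $j$, their number is $m_j\asymp_\beta s^{-4/\beta}$.
- The $B$ pairs are those in ring $r_j$, an odd integer nearest to $c_0s^{-\alpha}$. Their number is $n_j\asymp r_j$.

We have $\alpha(\beta+2)=2+8/\beta$. Hence, for small enough $c_0=c_0(\beta)$, every $k$ in ring $r_j$ satisfies $P(k)\ge C_1n_j^2s^2/(m_j\delta^2)^2$.

For $j\ge j_0(\beta)$, the blocks are disjoint and $m_j\delta^2\ge32$. Keep those contained in $|k|<\sqrt d/4$. Since $\alpha>2/\beta$, these include every $j\ge j_0$ with $2^{j\alpha}\le c_\beta\sqrt d$.

Give the blocks independent laws from Proposition 5, with the prescribed variances $P(k)$. Make all remaining coordinates independent Gaussians of variance $P(k)$, taking $P(0)=1$. The field is log-concave, has the required spectrum, and is stationary by (i). It does not depend on $N$.

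Given $N$ in the stated range, we have $\sigma=1/(N-1)$. Choose the block with $s\in[\sigma,2\sigma)$. It satisfies (5), and the sampler acts on it separately from the other coordinates. Therefore

$$R(r_j,N)\ge c_\beta\,\sigma^2r_j^\beta\asymp_\beta N^{\alpha\beta-2}=N^{4/(\beta+2)}.\qquad∎$$

## B Proof of Theorem 2

One Euler step changes the log density ratio by about $h^2G/2$, where $G$ has mean zero under $p_u$ but can be of order $d$. We show that its mean is only about $\sqrt{H(d+H)}$ under any law at relative entropy $H$ from $p_u$. Entropy dissipation gives this bound on average along stochastic localization. Dimension-free derivative estimates then transfer it to time zero.

### B.1 Setup

At a point $(u,w)$, let $Y$ have the conditional law of $uX$ given $uX+Z=w$. Write $M$ for its mean, $V$ for its covariance and $\kappa_r$ for its $r$th cumulant tensor. Put

$$\tilde Y=Y-M,\qquad \xi=w-M=-\nabla\log p_u(w),\qquad L=d+|\xi|^2.$$

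Differentiation in $w$ gives $\nabla M=V$ and $\nabla\kappa_r=\kappa_{r+1}$. For tensors, $|\cdot|$ is the Hilbert–Schmidt norm.

The law of $Y$ is $1$-strongly log-concave. It therefore satisfies the Poincaré inequality $\operatorname{Var}f(Y)\le\mathbb E|\nabla f(Y)|^2$ (Brascamp & Lieb, 1976). In particular, $0\preceq V\preceq I$. Define

$$F=|\tilde Y|^2-\xi\cdot\tilde Y,\qquad a=\operatorname{Cov}(F,Y)=\kappa_3[I]-V\xi,\qquad G=\operatorname{tr}V+\operatorname{tr}V^2-\operatorname{Var}F.$$

The Poincaré inequality gives $|a|^2\le\operatorname{Var}F\le4L$. Expanding the variance gives

$$G=\operatorname{tr}V-\operatorname{tr}V^2-\kappa_4[I,I]+2\kappa_3[I,\xi]-V[\xi,\xi].$$

Since $\operatorname{div}a=\kappa_4[I,I]-\kappa_3[I,\xi]-\operatorname{tr}(V(I-V))$, we obtain

$$G=\xi\cdot a-\operatorname{div}a=-\operatorname{div}(p_ua)/p_u.$$

Finally, $\xi=\mathbb E[Z\mid uX+Z=w]$, so Jensen's inequality gives $\mathbb E_{p_u}e^{|\xi|^2/4}\le2^{d/2}$. The entropy variational inequality then yields the moment bound

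$$\mathbb E_qL\le4\big(d+\mathrm{KL}(q\|p_u)\big).$$

### B.2 Step 1: The Density Ratio along One Step

For $s\ge0$, set $u_s=(1+s)u$ and $w_s=w+sM_0$. In this step, a subscript $s$ means evaluation at $(u_s,w_s)$. Taking $s=h_j$ gives a step of (1).

The map $w\mapsto w_s$ is the gradient of a smooth strongly convex function, hence a diffeomorphism. If it sends $q$ to $q_s$, then

$$\log\frac{q_s}{p_{u_s}}(w_s)=\log\frac q{p_u}(w)+\ell(s),\qquad \ell(s)=\log\frac{p_u(w)}{p_{u_s}(w_s)}-\log\det(I+sV_0).$$

**Lemma 6.** *We have $\ell(0)=\ell'(0)=0$, and*

$$\ell(s)\le s^2d\qquad(s\ge0),\tag{7}$$

$$\big|(1+s)^2\ell''(s)-G_s\big|\le CsL_0\qquad(0\le s\le1).\tag{8}$$

*Proof.* Put $b=M_0-uX$ and $\zeta_s=w_s-u_sX=\zeta_0+sb$. The posterior at $s$ is the prior weighted by $e^{-|\zeta_s|^2/2}$. Both $\mathbb E_0[\zeta_0\cdot b]$ and $\mathbb E_0|b|^2$ equal $\operatorname{tr}V_0$. Hence $\ell'(0)=0$, and Jensen's inequality gives

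$$\ell(s)\le(s+s^2/2)\operatorname{tr}V_0-\log\det(I+sV_0)\le\tfrac{s^2}2\big(\operatorname{tr}V_0+\operatorname{tr}V_0^2\big).$$

This is the bound of Zhao et al. (2026), and it implies (7).

For (8), let $\Delta=M_s-(1+s)M_0$ and $J=F_s+\Delta\cdot\tilde Y$, where now $Y=u_sX$. Then

$$\xi_s=\xi_0-\Delta,\qquad(1+s)b=-(\tilde Y+\Delta),\qquad(1+s)\,\zeta_s\cdot b=J+\text{const}.$$

For a fixed function $f$ of $X$, we have $\frac d{ds}\mathbb E_sf=-\operatorname{Cov}_s(f,\zeta_s\cdot b)$. Consequently,

$$(1+s)\Delta'=\Delta-\operatorname{Cov}_s(Y,J),\qquad(1+s)V_s'=2V_s-\operatorname{Cov}_s(\tilde Y\tilde Y^\top,J).$$

The Poincaré inequality gives $\operatorname{Var}_sJ\le4d+|\xi_0-2\Delta|^2$, and $\operatorname{Var}_s(\tilde Y^\top T\tilde Y)\le4|T|^2$ for symmetric $T$. The two covariances above thus have norms at most $\sqrt{\operatorname{Var}_sJ}$ and $2\sqrt{\operatorname{Var}_sJ}$. Grönwall's inequality gives, for $s\le1$,

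$$|\Delta|+|V_s-V_0|\le Cs\sqrt{L_0},\qquad|a_s|\le C\sqrt{L_0}.$$

Set $\bar V=(1+s)V_0(I+sV_0)^{-1}$. Then $0\preceq\bar V\preceq I$ and $|\bar V-V_0|\le s\sqrt d$. Differentiating $\ell$ twice gives

$$\begin{aligned}(1+s)^2\ell''(s)&=|\bar V|^2+\operatorname{tr}V_s+|\Delta|^2-\operatorname{Var}_sJ\\&=G_s+\big(|\bar V|^2-|V_s|^2\big)+\Delta^\top(I-V_s)\Delta-2a_s\cdot\Delta.\end{aligned}$$

Each of the last three terms is at most $CsL_0$ in absolute value. ∎

### B.3 Step 2: Cumulants as Operators

**Lemma 7.** *Let $i,j\ge1$ and $r=i+j$. As a map from $(\mathbb R^d)^{\otimes i}$ to $(\mathbb R^d)^{\otimes j}$, the tensor $\kappa_r$ has operator norm at most $2^rr!$.*

*Proof.* Let $\psi(\lambda)=\log\mathbb Ee^{\lambda\cdot Y}$. Define the symmetric Appell tensors $\mathcal A_k$ by

$$e^{\lambda\cdot y-\psi(\lambda)}=\sum_{k\ge0}\langle\mathcal A_k(y),\lambda^{\otimes k}\rangle.$$

For $k\ge1$ they have mean zero. For symmetric $T$ they satisfy $\partial_l\langle\mathcal A_k,T\rangle=\langle\mathcal A_{k-1},T_l\rangle$, where $T_l$ is $T$ with one index fixed to $l$. The Poincaré inequality and induction give $\mathbb E\langle\mathcal A_k(Y),T\rangle^2\le|T|^2$. Thus $E_{ij}=\mathbb E[\mathcal A_i\otimes\mathcal A_j]$ has operator norm at most $1$.

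Multiply two generating functions, take expectations, and take logarithms:

$$\psi(\lambda+\mu)-\psi(\lambda)-\psi(\mu)=\log\Big(1+\sum_{i,j\ge1}E_{ij}[\lambda^{\otimes i},\mu^{\otimes j}]\Big).$$

The part of bidegree $(i,j)$ on the left is $\kappa_r/(i!j!)$. On the right it is a sum over pairs of compositions of $i$ and $j$ of equal length. Each term is a tensor product of $E$'s, symmetrized on both sides, with coefficient at most $1$ in absolute value. There are at most $2^{i-1}2^{j-1}$ terms, and $i!j!\le r!$. ∎

### B.4 Step 3: Smoothness along Stochastic Localization

Observe $O_\rho=\rho X+\beta_\rho$, where $\beta$ is an independent standard Brownian motion. Fix $u$, and set $U_t=ue^t$ and $W_t=O_{U_t^2}/U_t$. Then $W_t\sim p_{U_t}$. Evaluate the quantities of §B.1 at $(U_t,W_t)$.

In this time scale, the filtering equation is $d\,\mathbb E_tf(X)=\sqrt2\operatorname{Cov}_t(f,Y)\cdot d\mathsf B_t$, where $\mathsf B$ is a standard Brownian motion. Also $dW=(2M-W)\,dt+\sqrt2\,d\mathsf B$, whose drift is $1$-Lipschitz. Since $Y=U_tX$, Itô's formula gives

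$$d\psi(\lambda)=\big(\lambda\cdot\nabla\psi(\lambda)-|\nabla\psi(\lambda)-M|^2\big)\,dt+\sqrt2\,(\nabla\psi(\lambda)-M)\cdot d\mathsf B.$$

Differentiating at $\lambda=0$ yields

$$d\xi=-\xi\,dt+\sqrt2\,(I-V)\,d\mathsf B,\tag{9}$$

$$d\kappa_r=\Big(r\kappa_r-\sum_{\emptyset\ne S\subsetneq[r]}\ \sum_{l=1}^d\kappa_{S,l}\,\kappa_{S^c,l}\Big)dt+\sqrt2\,\kappa_{r+1}\cdot d\mathsf B.\tag{10}$$

Here $\kappa_{S,l}$ is the cumulant carrying the indices in positions $S$ and the extra index $l$. These equations also hold when the diffusion $W$ starts from another law.

**Lemma 8.** *Start $W$ from a law $q$ with $q/p_u$ bounded. Let $H=\mathrm{KL}(q\|p_u)$ and $\varphi(t)=\mathbb E\,G(U_t,W_t)$. Then $\varphi$ is smooth on $[0,\infty)$, and for a universal $C_0\ge1$ and all $m\ge0$,*

$$|\varphi^{(m)}(t)|\le C_0^{m+1}(m!)^3(d+H).$$

*Proof.* Define a *network* to be a loopless multigraph with linearly ordered vertices, labeled as follows.

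- The first and last vertices are *terminals*. Each carries either $I$ (degree 2) or $\xi$ (degree 1).
- Every other vertex is *inner*. It has both an earlier and a later neighbor, and carries $\kappa_r$, where $r$ is its degree.

The *value* of a network is the contraction of its tensors along the edges. Its *weight* is the product of $2^rr!$ over its inner vertices.

To bound the value, start with the tensor at the first terminal. Apply each inner vertex in order, as an operator from its backward edges to its forward edges, tensored with the identity on the other open edges. Then take the inner product with the last terminal. Both terminals have norm at most $\sqrt L$, so Lemma 7 gives

$$|\text{value}|\le L\cdot\text{weight}.\tag{11}$$

Each of the five terms in the expansion of $G$ is a multiple of a network value. For $\operatorname{tr}V$ and $\operatorname{tr}V^2$, join two identity terminals by two edges and insert $V$ on one or both.

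We claim that the Itô drift of a network value is a linear combination of network values. Let $n$ be the total degree of the inner vertices. By (9) and (10), there are three kinds of terms. For each kind, we bound the sum of the new weights, counted with absolute coefficients, divided by the old weight.

*Linear terms.* These reproduce the network and contribute at most $n+2$.

*Splitting terms.* An inner vertex becomes two adjacent vertices, which divide its edges into nonempty sets $S$ and $S^c$. Some backward edge and some forward edge lie in different sets, since otherwise all the edges would lie in one set. Put both new vertices in the old position, with the one holding that backward edge first. The result is a network. A vertex of degree $r$ contributes

$$\sum_{i=1}^{r-1}\binom ri\frac{4\,(i+1)!\,(r-i+1)!}{r!}\le4r^3,$$

so these terms contribute at most $4n^3$ in all.

*Covariation terms.* With coefficient $2$, two distinct vertices are differentiated in $w$ and joined by a new edge. An inner vertex changes from $\kappa_r$ to $\kappa_{r+1}$, which multiplies the weight by $2(r+1)\le3r$. A terminal $\xi$ changes to $I-V$. We read the $V$ term as an identity terminal with a new inner vertex $V$ on the new edge, placed next to that terminal in the order. A terminal thus contributes a factor of at most $1+8$. The results are networks, and these terms contribute at most $(3n+18)^2$.

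Initially $n\le4$, and each operation increases $n$ by at most $4$. Taking the drift $m$ times therefore gives total weight at most $C^{m+1}(m!)^3$.

Let $q_t$ be the law of $W_t$. The ratio $q_t/p_{U_t}$ stays bounded, so all moments of $\xi$ are bounded uniformly in $t$. The stochastic integrals above are therefore martingales, and $\varphi^{(m)}$ is the expectation of the $m$-fold drift. Data processing gives $\mathrm{KL}(q_t\|p_{U_t})\le H$, so $\mathbb E_{q_t}L\le4(d+H)$. The lemma follows from (11). ∎

### B.5 Step 4: The Mean of $G$ under a Perturbed Law

**Lemma 9.** *With $q$ and $H$ as in Lemma 8, for every integer $m\ge1$,*

$$|\mathbb E_qG|\le Cm^2\sqrt{H(d+H)}+Cme^{-m}(d+H).$$

*Proof.* Let $f_t=q_t/p_{U_t}$. The Brownian bridge formula for $O$ gives

$$f_t(w)=\mathbb Ef_0\big(e^{-t}w+\sqrt{1-e^{-2t}}\,Z\big).$$

For $t>0$, this function is positive and smooth with bounded derivatives. The densities $q_t$ and $p_{U_t}$ solve the same Fokker–Planck equation, so

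$$\frac d{dt}\mathrm{KL}(q_t\|p_{U_t})=-\mathbb E_{q_t}|\nabla\log f_t|^2.$$

Integrating the divergence formula for $G$ by parts gives $\varphi(t)=\mathbb E_{q_t}[a\cdot\nabla\log f_t]$. Since $\mathbb E_{q_t}|a|^2\le16(d+H)$, Cauchy–Schwarz yields

$$\int_0^\infty\varphi(t)^2\,dt\le16H(d+H).\tag{12}$$

Let $T=1/(eC_0m^2)$, and let $\pi$ be the Taylor polynomial of $\varphi$ at $0$ of degree $m-1$. By Lemma 8, on $[0,T]$,

$$|\varphi-\pi|\le C_0^{m+1}(m!)^2T^m(d+H)\le C_0e^{-m}(d+H).$$

Expansion in Legendre polynomials gives $|\pi(0)|\le mT^{-1/2}\|\pi\|_{L^2[0,T]}$, because $\sum_{k<m}(2k+1)=m^2$. Now $\pi(0)=\mathbb E_qG$, so the claim follows from (12) and the triangle inequality. ∎

### B.6 Step 5: Accumulated Error

Let $H_1=\mathrm{KL}(q_1\|p_{u_1})$. Interpolate every step as in §B.2, and let $H_*$ be the supremum of the relative entropy along the whole path. By (7), all density ratios on the path are bounded, and

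$$H_*\le H_1+d\eta.\tag{13}$$

Suppose $\eta\le1$, and take $m=\lceil2\log(e+1/\eta)\rceil$, so that $me^{-m}\le\eta$. In each step, write $\ell(s)=\int_0^s(s-s')\ell''(s')\,ds'$. Take expectations, use (8), and apply Lemma 9 to the interpolated laws. Since $\sum h_j^2\le\eta$ and $\sum h_j^3\le\eta^2$, summing over steps gives

$$\begin{aligned}H_*&\le H_1+C\varepsilon\sqrt{H_*(d+H_*)}+C\eta^2(d+H_*)\\&\le H_1+\tfrac14H_*+C'\varepsilon^2(d+H_*).\end{aligned}$$

Choose a universal $\eta_0\le1$ such that $C'\varepsilon^2\le1/4$ whenever $\eta\le\eta_0$. In that case $H_*\le2H_1+2C'd\varepsilon^2$. If $\eta>\eta_0$, then (13) gives $H_*\le H_1+d\varepsilon^2/\eta_0$. This proves Theorem 2. ∎

## C Proof of Theorem 3 and the Upper Bounds in Theorem 1

### C.1 Step 1: Rare Events

Write $p=p_{u_{N-1}}$, and let $q$ be the law of $w_{N-1}$ in (1). For the standard Gaussian density $\gamma$, Jensen's inequality gives

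$$\log\frac{\gamma(z)}{p_{u_1}(z)}=-\log\mathbb E\,e^{u_1z\cdot X-u_1^2|X|^2/2}\le\tfrac12u_1^2\operatorname{tr}\Sigma.$$

Theorem 2 therefore gives $\mathrm{KL}(q\|p)\le CK$.

Now let $S$ be a Borel set with $q(S)>0$. Take $q_1$ to be $\gamma$ conditioned on the event $w_{N-1}\in S$. Its log density ratio to $p_{u_1}$ is at most $\log(1/q(S))+K/2$. The resulting final law is concentrated on $S$, so its relative entropy from $p$ is at least $\log(1/p(S))$. Theorem 2 gives $\log(1/p(S))\le2\log(1/q(S))+CK$, and hence

$$q(S)\le e^{CK}\sqrt{p(S)}.\tag{14}$$

### C.2 Step 2: Moments

We use the theorem of Paouris (2006): a centered log-concave vector $U\in\mathbb R^n$ with identity covariance satisfies $\Pr(|U|\ge Ct\sqrt n)\le e^{-t\sqrt n}$ for all $t\ge1$. It implies $\mathbb Ee^{c|U|}\le e^{C\sqrt n}$.

Apply this to $U_i=\langle X,v_i\rangle/\sqrt{P(v_i)}$. Let $\Psi(w)=\mathbb E[U\mid u_{N-1}X+Z=w]$, so that $\sum_iR(v_i,N)=\mathbb E_q|\Psi|^2$. Jensen's inequality gives $\mathbb E_pe^{c|\Psi|}\le e^{C\sqrt n}$. By Markov's inequality and (14),

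$$q(|\Psi|>y)\le\exp\big(CK+C\sqrt n-cy/2\big).$$

Integrating gives

$$\mathbb E_q|\Psi|^4\le C(K+\sqrt n)^4.\tag{15}$$

This proves (4). With $n=1$, it also proves the upper bound in (3) when $K\ge1$. The lower bound in (3) is trivial in that range.

Finally, let $n=1$ and $K\le1$. Cauchy–Schwarz, (15) and the inequality $\int(\sqrt q-\sqrt p)^2\le\mathrm{KL}(q\|p)$ give

$$\big|\mathbb E_q\Psi^2-\mathbb E_p\Psi^2\big|\le\sqrt{\mathrm{KL}(q\|p)}\,\big(2\mathbb E_q\Psi^4+2\mathbb E_p\Psi^4\big)^{1/2}\le C\sqrt K.$$

Conditional expectation contracts $L^2$, and it predicts at least as well as the best linear estimator. Hence

$$\frac{P(v)}{P(v)+\sigma^2}\le\mathbb E_p\Psi^2\le1,$$

which completes the proof of (3).

### C.3 Step 3: The Two Grids

Assume $\operatorname{tr}\Sigma\le d$. By §2.2, the geometric grid has $K\le Cd\log^8N/N^2$, and the uniform grid has $K\le Cd$. Substituting into (3) proves Theorem 1(b) and the upper bound in Theorem 1(c). ∎
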